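\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb P}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\U{\mathcal U}
\def\Id{\mathbf I}
\DeclareMathOperator{\GOE}{GOE}
\DeclareMathOperator{\GUE}{GUE}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lag}{lag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conjecture}{Conjecture}

\allowdisplaybreaks

\title{Dense random matrices whose GEPP permutations\\ converge to the diagonal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting (GEPP) assigns a permutation to each square matrix. This permutation is uniform for Ginibre matrices, and Gunawan, Peca-Medlin and Zhong conjectured that it has the Lebesgue permuton limit for Wigner and iid matrices. We show that a large class of dense ensembles has the diagonal permuton limit instead. Let $A_n$ be invariant under orthogonal or unitary conjugation, with bounded norm, no vanishing minors, and a limiting singular value law with no atom at zero. If the normalized traces of $A_n(A_n^*A_n)^p$, $p\ge0$, converge to constants that are not all zero, then GEPP moves a typical row by $o(n)$ positions, whichever norm is used to compare complex pivots. For Hermitian ensembles the trace condition says exactly that the limiting spectrum is not symmetric about zero. In particular, every fixed nonzero real shift of a normalized GOE, GUE or Ginibre matrix gives the diagonal limit. We also construct a Wigner ensemble, with standard Gaussian entries off the diagonal and a fixed heavy-tailed law on it, that has the diagonal limit along a subsequence. The Wigner case of the conjecture is therefore false without a hypothesis on the diagonal entries.
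\end{abstract}

\section{Introduction}

Gaussian elimination with partial pivoting (GEPP) factors an $n\times n$ matrix over $\F\in\{\mathbb R,\mathbb C\}$ as $PA=LU$. At step $k$ it finds the unused row whose current entry in column $k$ is largest, and uses that row to clear the rest of the column. The factor $P$ encodes a permutation $\pi=\pi(A)\in S_n$, where $\pi(j)$ is the step at which row $j$ of $A$ serves as the pivot. We work in exact arithmetic and compare candidates using any fixed norm on the real vector space $\F$. This covers both the complex modulus and the $\ell^1$ convention of LAPACK.

Average-case analysis of GEPP has concentrated on the growth factor of Gaussian matrices. Following the experiments and heuristics of Trefethen and Schreiber \cite{TS90}, Huang and Tikhomirov \cite{HT24} proved that the growth is polynomial with high probability. Urschel \cite{U26} identified it as $n^{1/2+o(1)}$, and Spielman and Yu \cite{SY26} bounded its tail from below. The permutation was studied by Peca-Medlin \cite{P24} and by Gunawan, Peca-Medlin and Zhong \cite{GPZ26}. The latter paper proves that narrow band matrices give permutations concentrated near the diagonal. It conjectures that dense Wigner and iid matrices give permutations that fill the square evenly.

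Here we study $\pi(A)$ for ensembles that are invariant under conjugation. These matrices are dense and have no preferred basis, so one might expect the second behavior. We show that a single nonvanishing moment produces the first.

\subsection{Main results.}

\begin{itemize}
\item \emph{A diagonal limit for invariant ensembles.} Consider a conjugation invariant ensemble with bounded norm, no vanishing minors, and a limiting singular value law with no atom at zero. If the limits of $n^{-1}\tr A_n(A_n^*A_n)^p$ exist and are not all zero, then $\pi(A_n)$ converges to the diagonal permuton (Theorem~\ref{t:main}).

\item \emph{Asymmetric spectra and shifts.} The theorem applies to every bounded Hermitian invariant ensemble with distinct nonzero eigenvalues whose limiting spectrum is asymmetric and has no atom at zero. It also applies to $X/\sqrt n+z\Id$ for a Ginibre matrix $X$ and any fixed $z\ne0$, although at $z=0$ the permutation is exactly uniform (Corollary~\ref{c:examples}).

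\item \emph{A Wigner counterexample.} There is a Wigner ensemble with Gaussian off-diagonal entries and a fixed heavy-tailed diagonal law for which $\pi(A_n)$ converges to the diagonal permuton along a subsequence (Theorem~\ref{t:wigner}). This disproves \cite[Conjecture 1]{GPZ26} as worded. It does not affect that conjecture for iid matrices or for light-tailed diagonals.
\end{itemize}

\subsection{Outline.} Section~\ref{sec:statements} recalls the known limits and states the theorems. Section~\ref{sec:window} shows that when two rotation invariant groups of rows compete for pivots, a constant-factor gap in variance almost shuts out the smaller-variance group. Section~\ref{sec:gap} finds such a gap in the Schur complements of our ensembles. Section~\ref{sec:proofs} combines the two, and Section~\ref{sec:discussion} lists further questions.

\section{Diagonal limits from GEPP}\label{sec:statements}

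For $\pi\in S_n$ put
\[
\mu_\pi=\frac1n\sum_{j=1}^n\delta_{(j/n,\,\pi(j)/n)},\qquad D(\pi)=\sum_{j=1}^n|\pi(j)-j|.
\]
For uniform permutations, $\mu_\pi$ converges weakly in probability to Lebesgue measure on $[0,1]^2$. If instead $D(\pi)=o(n^2)$, then $\mu_\pi$ converges to the \emph{diagonal permuton}, the uniform measure on $\{(x,x):0\le x\le1\}$. Indeed, the transport distance between $\mu_\pi$ and $\mu_{\mathrm{id}}$ is at most $D(\pi)/n^2$.

Both limits are known to occur. The permutation $\pi(A)$ is exactly uniform when $A$ has iid absolutely continuous entries, and when $A=UBV^*$ for a fixed nonsingular $B$ and independent Haar matrices $U,V$ \cite{P24}. If $A$ has bandwidth $o(n)$, then $D(\pi(A))=o(n^2)$ \cite{GPZ26}. In \cite{GPZ26} a Wigner matrix is a random Hermitian matrix whose entries above the diagonal are iid with variance one, and the following is proposed.

\begin{conjecture}[\cite{GPZ26}]\label{conj}
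If $A_n$ is a Wigner or iid matrix whose entry laws are nondegenerate and do not depend on $n$, then $\mu_{\pi(A_n)}$ converges weakly in probability to Lebesgue measure.
\end{conjecture}

Write $\U(n)$ for the orthogonal group if $\F=\mathbb R$ and the unitary group if $\F=\mathbb C$, and put $\beta=1,2$ respectively. For a set $T$ of indices, $\U(T)$ is the subgroup that acts only on the coordinates in $T$.

\begin{theorem}\label{t:main}
Let $A_n\in\F^{n\times n}$ be random, with $UA_nU^*\sim A_n$ for every $U\in\U(n)$. Assume the following.
\begin{enumerate}
\item[(A1)] Almost surely, no minor of $A_n$ vanishes.
\item[(A2)] $\P(\|A_n\|\le K_0)\to1$ for a constant $K_0$, and the empirical singular value law of $A_n$ converges in probability to a deterministic law $\nu$ with $\nu(\{0\})=0$.
\item[(A3)] For each integer $p\ge0$, $n^{-1}\tr A_n(A_n^*A_n)^p$ converges in probability to a constant $m_p$, and $m_p\neq0$ for some $p$.
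\end{enumerate}
Then $D(\pi(A_n))/n^2\to0$ in probability. In particular, $\mu_{\pi(A_n)}$ converges weakly in probability to the diagonal permuton.
\end{theorem}

The requirement that some $m_p$ be nonzero cannot be dropped. A normalized Ginibre matrix satisfies all the other hypotheses and has a uniform permutation.

\begin{corollary}\label{c:examples}
The conclusion of Theorem~\ref{t:main} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $A_n$ is Hermitian and conjugation invariant, its eigenvalues are almost surely distinct and nonzero, and $\P(\|A_n\|\le K_0)\to1$. Its spectral law converges in probability to a deterministic law $\mu$ that has no atom at $0$ and is not symmetric about $0$.
\item[(ii)] $A_n=X_n/\sqrt n+z\Id$, where $X_n\sim\GOE(n)$ or $\GUE(n)$ and $z\in\mathbb R\setminus\{0\}$ is fixed.
\item[(iii)] $A_n=X_n/\sqrt n+z\Id$, where $X_n$ is a Ginibre matrix over $\F$ and $z\in\F\setminus\{0\}$ is fixed.
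\end{enumerate}
\end{corollary}

\begin{proof}
In (i) we have $m_p=\int t^{2p+1}d\mu$, and a compactly supported law whose odd moments all vanish is symmetric. For (A1), condition on the eigenvalues $\Lambda$. The minor $\det(U\Lambda U^*)_{I,J}$ is real-analytic in $U$. Pair the elements of $I\setminus J$ with those of $J\setminus I$, and let $U$ rotate each pair of coordinates by $45^\circ$. The submatrix then has exactly one nonzero entry in each row and column. Changing the sign of a column of $U$ does not change $U\Lambda U^*$, so the minor vanishes identically on no component of $\U(n)$. This gives (A1).

Case (ii) follows from (i) and the semicircle law. In (iii), (A1) holds because $A_n$ has a density. The norm bound and the convergence of mixed moments are standard, and $m_0=z$. The singular value law converges to a law with no atom at zero by \cite[Section 4]{BC12}.
\end{proof}

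No diagonal dominance is involved. For example, (i) includes traceless matrices with $\int t^3d\mu\ne0$, whose diagonal and off-diagonal entries are both of order $n^{-1/2}$.

\begin{theorem}\label{t:wigner}
There are a probability law $\chi$ on $\mathbb R$ and integers $n_1<n_2<\cdots$ with the following property. Let $A_n$ be real symmetric with independent entries on and above the diagonal, of law $\chi$ on the diagonal and $N(0,1)$ above it. Then $\mu_{\pi(A_{n_r})}$ converges weakly in probability to the diagonal permuton as $r\to\infty$.
\end{theorem}

The law $\chi$ that we construct has no finite moments. These matrices nevertheless obey the semicircle law, which requires no condition on an iid diagonal \cite[Theorem 2.5]{BS10}. Conjecture~\ref{conj}, in contrast, needs such a condition.

Both theorems are proved by following one statistic. Write $[k]=\{1,\dots,k\}$, let $I_k=\pi^{-1}([k])$ be the set of the first $k$ pivot rows, and put
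\[
\lag_k=\big|[k]\setminus I_k\big|=\big|I_k\setminus[k]\big|.
\]
Row $j$ lies in the symmetric difference of $[k]$ and $I_k$ for exactly $|\pi(j)-j|$ values of $k$. Hence
\begin{equation}\label{eq:footrule}
D(\pi)=2\sum_{k=1}^n\lag_k.
\end{equation}
Call an unused row $j$ \emph{lagging} if column $j$ has already been eliminated. We will see that lagging rows have larger variance in the Schur complement than the other unused rows. Once they are numerous they supply almost all of the pivots, and the lag stops growing. We treat two models together.
\begin{itemize}
\item \emph{Model I.} $A=UM_nU^*$, where $U$ is Haar on $\U(n)$, $M_n$ is deterministic, and (A1)--(A3) hold. Here we set $d_j=0$ for all $j$.
\item \emph{Model II.} $A=W+\diag(d_1,\dots,d_n)$, where $\sqrt n\,W\sim\GOE(n)$. The $d_j$ are deterministic and take a bounded number of distinct values. One value is $1$ and the others tend to $0$ as $n\to\infty$. For a fixed $\varrho>0$, we have $|\{j\le k:d_j=1\}|=\varrho k+o(n)$ uniformly in $k$.
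\end{itemize}

\begin{theorem}\label{t:lag}
In Models I and II, $n^{-1}\max_k\lag_k\to0$ in probability.
\end{theorem}

The set $I_k$ depends on $A$ in a complicated way, so we will take a union bound over all its values. Accordingly, we call an event \emph{negligible} if for every $C$ its probability is at most $e^{-Cn}$ for all large $n$. Throughout, $q=\lceil\sqrt{\log n}\rceil$, $\langle y,v\rangle=y^*v$, $|v|$ is the Euclidean norm, and $c,C$ denote positive constants. All other notation is local to its section.

\section{Pivoting between two groups of rows}\label{sec:window}

For a matrix $S$ and a set $T$ of rows, let $S_T$ be the corresponding submatrix. In this section, ties in the pivot search go to the smallest row label.

\begin{proposition}\label{p:window}
For every $\lambda>1$ there is $\varepsilon_0>0$ with the following property. Fix $c_*,\delta\in(0,1)$. Let $S$ be a random matrix with $s$ columns and at most $n$ rows, almost surely without vanishing minors. Let $H,T$ be disjoint sets of rows with $s,|T|\ge c_*n$ and $s\le\varepsilon_0|H|$. Suppose the law of $S$ is invariant under left multiplication by $\U(H)\times\U(T)$. Let $\mathcal E$ be the event that
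\begin{equation}\label{eq:gap}
\frac{|S_Tv|^2}{|T|}\ge\lambda^2\frac{|S_Hv|^2}{|H|}\quad\text{for all $v$ in a subspace of $\F^s$ of codimension at most $q$,}
\end{equation}
and that GEPP on $S$ takes no pivot from $T$ and at least $\delta s$ pivots from $H$. Then $\mathcal E$ is negligible, uniformly in $S,H,T$.
\end{proposition}

The starting point is the extreme value heuristic of \cite{TS90}: the largest of $n$ Gaussian candidates is about $\sqrt{2\log n}$ standard deviations, so the group with larger variance should win. The difficulty is that GEPP chooses its own test directions. It might keep testing directions in which the rows of $T$ happen to be small. We collect such directions in a subspace and show that this subspace contributes little to the size of most pivots from $H$. Describing the pivot search by vectors normal to the earlier pivots, and revealing the pivot rows one at a time, are ideas taken from \cite{HT24}.

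\subsection{Two lemmas on Haar matrices}

We use the following concentration inequality \cite[Theorem 5.17]{M19}. Let $U$ be uniform on a connected component of $\U(d)$, and let $f$ be real and $L$-Lipschitz for the Frobenius norm. Then
\begin{equation}\label{eq:conc}
\P(|f(U)-\E f(U)|>t)\le2e^{-cdt^2/L^2}.
\end{equation}
If $f$ depends on fewer than $d$ columns, the choice of component is immaterial. Functions of one column give concentration on the sphere.

\begin{lemma}\label{l:compress}
For $t\in(0,1)$ there is $c(t)>0$ such that the following holds. Let $0\preceq\Theta\preceq\Id$ act on $\F^d$, and let $V$ be a uniformly random subspace of dimension $s$, with $q\le s\le c(t)d$. With probability at least $1-2e^{-c(t)qd}$, the compression of $\Theta$ to $V$ has fewer than $q$ eigenvalues above $d^{-1}\tr\Theta+t$ and fewer than $q$ below $d^{-1}\tr\Theta-t$.
\end{lemma}

\begin{proof}
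Let $V$ be the range of a Haar isometry $Z:\F^s\to\F^d$. For a fixed isometry $Y:\F^q\to\F^s$, the quantity $\tr(Y^*Z^*\Theta ZY)$ has mean $qd^{-1}\tr\Theta$ and is $2\sqrt q$-Lipschitz in $Z$. By \eqref{eq:conc}, it deviates from its mean by more than $tq/2$ with probability at most $2e^{-ct^2qd}$. The isometries $Y$ have a $t/4$-net in operator norm of size at most $(12/t)^{\beta sq}$, and passing to the net changes the trace by at most $tq/2$. A union bound finishes the proof.
\end{proof}

\begin{lemma}\label{l:cube}
Let $y_1,\dots,y_r\in\F^K$ with $r\le K/8$, and suppose each $y_i$ is at distance at least $\sqrt{\beta K}/t$ from the span of its predecessors. Let $O$ be Haar on $\U(K)$ and let $Z\sim N(0,1)$. With $t'=(t+1/K)(1-4r/K)^{-1/2}$,
\[
\P\big(|\re(Oy_i)_j|\le1\text{ for all }i,j\big)\le\Big(CK\,\P(|Z|\le t')^{K/2}\Big)^r.
\]
\end{lemma}

\begin{proof}
Given $Oy_1,\dots,Oy_{i-1}$, the vector $Oy_i$ has the form $\sigma(y+u)$. Here $y$ is fixed, $\sigma\ge\sqrt{\beta K}/t$, and $u$ is uniform on the unit sphere of a subspace $V$ of real codimension at most $2r$. It suffices to bound the probability that $|\re(y+u)_j|\le t/\sqrt{\beta K}$ for all $j$.

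Write $u=g/|g|$, where $g$ is a standard Gaussian vector in the real space $V$ of dimension $d\le\beta K$. The event $\big||g|-\sqrt d\big|\le1/K$ is independent of $u$ and has probability at least $1/(CK)$. So the probability in question is at most
\[
CK\,\P\big(|\re(\sqrt d\,y+g)_j|\le t+1/K\text{ for all }j\big).
\]
Condition on fewer than $K/2$ of the variables $\re g_j$. Up to a shift, $g$ is then standard Gaussian on a subspace of codimension at most $2r$ in the span of the remaining real coordinates. Hence one of the remaining variables $\re g_j$ has conditional variance at least $1-4r/K$. It satisfies its constraint with conditional probability at most $\P(|Z|\le t')$. Repeating this $\lceil K/2\rceil$ times gives the bound.
\end{proof}

\subsection{Proof of Proposition~\ref{p:window}}

Put $N=|H|$ and $K=|T|$. Choose $\eta\in(0,1/10)$ with $(1-\eta)^4\lambda\ge1+2\eta$; then $1-1/\lambda>3\eta$. Let $\varepsilon_0=\min(\eta/100,c(\eta/100))$, with $c(\cdot)$ from Lemma~\ref{l:compress}, and set
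\[
\gamma=\eta/20,\qquad b=\lceil n^\eta\rceil,\qquad m=\lceil n^{\eta/4}\rceil,\qquad\tau=\sqrt{(2\lambda/\beta)\log n}.
\]
Step 2 fixes a constant $R=R(\eta,\delta)\ge1$. In terms of it, put $B=(1200R/(\delta\eta^2))^{1/2}$ and $\zeta=\eta/(2B)$.

By invariance we may assume that $S$ is obtained from a matrix $S'$ by multiplying $S'_H$ and $S'_T$ on the left by independent Haar matrices $O_H$ and $O_T$. We condition on $S'$. This decides whether \eqref{eq:gap} holds, and we assume that it does. Right multiplication by an upper triangular matrix with positive diagonal does not affect the choice of pivots, so we may also assume $S_H^*S_H=N\Id$. Then $S_H/\sqrt N$ is a Haar isometry. Let $Q_0$ be spanned by the eigenvectors of $S_T^*S_T/K$ with eigenvalue below $\lambda^2$. This subspace is deterministic, and
\begin{equation}\label{eq:Q0}
\dim Q_0\le q,\qquad|S'_Tv|\ge\lambda\sqrt K\dist(v,Q_0)\quad\text{for all }v.
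\end{equation}

Run GEPP with the rows of $T$ deleted. This run is independent of $O_T$, and on $\mathcal E$ it agrees with the original run. Let its pivot rows be $p_1^*,\dots,p_s^*$, and regard $\F^l$ as the span of the first $l$ coordinates of $\F^s$. At step $l$ the current entry of a row $y^*$ is $\langle y,v_l\rangle$, where $v_l\in\F^l$ has $l$th coordinate $1$ and is orthogonal to $p_1,\dots,p_{l-1}$. Let $P_{l,e}$ be the orthogonal projection onto
\[
\{v\in\F^e:v\perp p_1,\dots,p_{l-1}\},
\]
which has dimension $e-l+1$.

Let $l_1<\dots<l_h$ be the steps at which the pivot comes from $H$, and put $g_i=p_{l_i}$. Let $\kappa$ be the maximum of the pivot norm $\|\cdot\|$ on scalars of modulus one, attained at $z_0$. A supporting functional at $z_0$ gives $\kappa|\re(\bar z_0z)|\le\|z\|\le\kappa|z|$ for all $z\in\F$. Define
\[
a_i=\frac{\bar z_0v_{l_i}}{|\langle g_i,v_{l_i}\rangle|},\qquad\text{so that}\qquad|\langle g_i,a_i\rangle|=1.
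\]
By the pivot rule, the entries of $S_Ha_i$ are bounded in modulus by a constant $C_0$ that depends only on the pivot norm. Since $S_H^*S_H=N\Id$, this gives $|a_i|\le C_0$. On $\mathcal E$ the pivot rule also gives
\begin{equation}\label{eq:survive}
|\re(O_TS'_Ta_i)_j|\le1\quad\text{for all }i,j.
\end{equation}

\medskip\noindent\emph{Step 1: the $a_i$ stay close to two slowly growing subspaces.} We build increasing subspaces $Q'_i\subset Q_i$, starting from $Q'_0=Q_0$. Split the indices $1,\dots,h$ into consecutive groups of length $b$.
\begin{itemize}
\item Call $i$ \emph{exceptional} if $\dist(a_i,Q'_{i-1})>\zeta$ and fewer than $q$ earlier indices are exceptional. In this case adjoin $a_i$ to both subspaces.
\item Call $i$ \emph{far} if $\dist(a_i,Q_{i-1})>1/\tau$. If $i$ is the first far index in its group, adjoin $a_i$ to $Q_{i-1}$.
\end{itemize}
Otherwise the subspaces are unchanged. Let $\Pi'_i$ and $\Pi_i$ be the projections onto $Q'_i$ and $Q_i$.

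Condition on $O_H$. If there are $q$ exceptional indices, apply Lemma~\ref{l:cube} to the corresponding vectors $S'_Ta_i$. By \eqref{eq:Q0} we may take $t=\sqrt\beta/(\lambda\zeta)$, so \eqref{eq:survive} has probability at most $e^{-cqn}$. If $r=\lceil n^{1-2\eta}\rceil$ groups contain a far index, apply the lemma to their first far indices with $t=\sqrt{2\lambda^{-1}\log n}$. Now $\P(|Z|>t')=n^{-1/\lambda+o(1)}$, so \eqref{eq:survive} has probability at most $\exp(-rn^{3\eta})\le\exp(-n^{1+\eta})$.

After discarding a negligible part of $\mathcal E$, there are thus fewer than $q$ exceptional indices and at most $rb$ far ones. So all but $o(n)$ indices satisfy
\begin{equation}\label{eq:close}
\dist(a_i,Q'_{i-1})\le\zeta,\qquad\dist(a_i,Q_{i-1})\le1/\tau.
\end{equation}

\medskip\noindent\emph{Step 2: most $g_i$ have projections of the expected size.} For $m<l\le s-m$ and $l_i<l-m$, let $P^l_i$ be the projection onto the set of $v\in\F^{l+m}$ that are orthogonal to $g_1,\dots,g_{i-1}$ and to those of $p_1,\dots,p_{l-m-1}$ that do not come from $H$. Call $i$ \emph{regular} if
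\begin{equation}\label{eq:regular}
\Big||Fg_i|^2-\|F\|_{\mathrm F}^2\Big|\le\gamma\|F\|_{\mathrm F}^2+R\log n
\end{equation}
for each of the at most $3s$ contractions $F=P^l_i$, $\Pi_{i-1}P^l_i$ and $P_{l_i,e}$.

All these objects make sense for any fixed sequence of $s$ distinct pivot labels, whether or not GEPP selects it. For a fixed sequence, the contractions in \eqref{eq:regular} are functions of $g_1,\dots,g_{i-1}$. Given these vectors,
\begin{equation}\label{eq:condlaw}
g_i\sim\Sigma_i^{1/2}\xi,\qquad\Sigma_i=\frac{N\Id-\sum_{j<i}g_jg_j^*}{N-i+1}\preceq\frac{\Id}{1-\varepsilon_0},
\end{equation}
where $\xi$ consists of $s$ coordinates of a uniform point on the sphere of radius $\sqrt{N-i+1}$ in $\F^{N-i+1}$.

Apply Lemma~\ref{l:compress} to the range of $S_H$ and to each of the at most $2^N$ coordinate projections of rank at most $s$. Outside a negligible event, every matrix $N^{-1}\sum_{j<i}g_jg_j^*$, for every label sequence, has fewer than $q$ eigenvalues above $\eta/50$. Whenever $g_1,\dots,g_{i-1}$ have this property,
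\[
\big|\tr(F\Sigma_iF^*)-\|F\|_{\mathrm F}^2\big|\le(\eta/50)\|F\|_{\mathrm F}^2+q.
\]
By concentration on the sphere, $|Fg_i|$ differs from $\tr(F\Sigma_iF^*)^{1/2}$ by more than $u$ with conditional probability at most $Ce^{-cu^2}$. For such a history, $i$ is therefore irregular with conditional probability at most $n^{2-c_\eta R}$, where $c_\eta>0$ depends only on $\eta$.

Put $\delta_1=\gamma\delta\eta/40$. There are at most $n^s$ label sequences and $2^s$ sets of indices. Choose $R$ so that $(c_\eta R-2)\delta_1\ge2$. Then outside a negligible event, the actual run has at most $\delta_1s$ irregular indices.

Call $i$ \emph{good} if it is regular, $m<l_i\le s-m$, and
\[
\sum_{k<i,\ k\text{ irregular}}\frac1{i-k}\le\gamma\log n.
\]
The sum of the left side over all $i$ is at most $2\delta_1s\log n$. So the number of indices that are not good is at most $\delta_1s+2\delta_1s/\gamma+2m\le\delta\eta s/10$.

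\medskip\noindent\emph{Step 3: the subspace $Q$ has small overlap with the current null space.} Write $\Pi_{(e)}$ and $\Pi'_{(e)}$ for the projections in force after step $e$. We claim that if $i$ is good and $l=l_i$, then
\begin{equation}\label{eq:overlap}
\tr\big(\Pi_{(l+m)}P_{l-m,l+m}\big)\le3R\log n.
\end{equation}
We use the fact that restricting the range of a projection $P$ to $g^\perp$ replaces $P$ by
\begin{equation}\label{eq:cut}
P-\frac{Pgg^*P}{|Pg|^2}.
\end{equation}
Let $i'$ be the number of pivots from $H$ before step $l-m$, so that $i-i'\le m+1$. Set $P^l_{i'+1}=P_{l-m,l+m}$. For $j\le i'+1$, the projection $P^l_j$ has rank $D_j=2m+2+i'-j$. Define
\[
\varphi_j=\tr(\Pi_{j-1}P^l_j),\qquad\psi_j=(\varphi_j-2R\log n)_+,
\]
and note that $\psi_1=0$. By \eqref{eq:cut},
\[
\varphi_{j+1}\le\varphi_j-\frac{|\Pi_{j-1}P^l_jg_j|^2}{|P^l_jg_j|^2}+\mathbf 1(a_j\text{ is adjoined}).
\]
If $j$ is regular, then \eqref{eq:regular} and $D_j\ge m$ show that the quotient is at least $(1-3\gamma)\psi_j/D_j$. Therefore
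\[
\psi_{i'+1}\le\sum_{j\le i',\ a_j\text{ adjoined}}\ \ \prod_{j<k\le i',\ k\text{ regular}}\Big(1-\frac{1-3\gamma}{D_k}\Big).
\]
We have $\log(D_j/(2m+2))\le\sum_{j<k\le i'}1/D_k\le\log n$. The irregular $k$ contribute at most $\gamma\log n$ to this sum, because $D_k\ge i-k$ and $i$ is good. So each product is at most
\[
\min\big(1,\ n^{4\gamma}(2m+2)/D_j\big).
\]
Use the bound $1$ for the exceptional indices and for the last two groups that meet $[i']$. Each earlier group has at most one further adjoined index. Going backwards through these groups, its $D_j$ is at least $b,2b,3b,\dots$. Hence
\[
\psi_{i'+1}\le q+2+n^{\eta/5}(2m+2)(1+\log n)/b\le q+3.
\]
Since $2m+1\le b$, at most $q+2$ more vectors are adjoined during steps $l-m,\dots,l+m$. This proves \eqref{eq:overlap}.

\medskip\noindent\emph{Step 4: most $g_i$ have an unusually large component.} Put $\Xi_i=\Pi_i+\sqrt{\log n}\,\Pi'_i$, which increases with $i$, and let $\Xi_{(e)}$ be its value after step $e$. Suppose that $l_i\le e\le l_i+m$ for some good $i$. Then $P_{e-m,e}\preceq P_{l_i-m,l_i+m}$. Telescoping \eqref{eq:cut}, and using \eqref{eq:overlap} and $\dim Q'_h\le2q$, gives
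\[
\sum_{l=e-m}^e\frac{|\Xi_{(e)}^{1/2}P_{l,e}p_l|^2}{|P_{l,e}p_l|^2}=\tr\big(\Xi_{(e)}P_{e-m,e}\big)\le6R\log n.
\]
Sum over all such $e$ and keep only the terms that belong to good indices:
\[
\sum_{i\text{ good}}\ \sum_{u=0}^m\frac{|\Xi_{i-1}^{1/2}P_{l_i,l_i+u}g_i|^2}{|P_{l_i,l_i+u}g_i|^2}\le6Rs\log n.
\]
For $\sqrt m\le u\le m$ the denominator is at most $2u$ by regularity, and the sum of $1/(2u)$ over this range is at least $(\eta/20)\log n$. It follows that
\[
\sum_{i\text{ good}}\ \min_{u\le m}|\Xi_{i-1}^{1/2}P_{l_i,l_i+u}g_i|^2\le120Rs/\eta.
\]
So for all but $\delta\eta s/10$ good indices, some $P=P_{l_i,l_i+u}$ with $u\le m$ satisfies
\[
|\Pi_{i-1}Pg_i|\le B,\qquad|\Pi'_{i-1}Pg_i|\le B(\log n)^{-1/4}.
\]
Suppose such an index also satisfies \eqref{eq:close}. Since $Pa_i=a_i$,
\begin{align*}
1=|\langle Pg_i,a_i\rangle|&\le|\langle Pg_i,\Pi'_{i-1}a_i\rangle|+|\langle Pg_i,(\Pi_{i-1}-\Pi'_{i-1})a_i\rangle|+|\langle g_i,P(\Id-\Pi_{i-1})a_i\rangle|\\
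&\le C_0B(\log n)^{-1/4}+B\zeta+|\langle g_i,P(\Id-\Pi_{i-1})a_i\rangle|.
\end{align*}
The first two terms total at most $\eta$ for large $n$, while $|P(\Id-\Pi_{i-1})a_i|\le1/\tau$. Let $w_{i,u}$ be the unit vector along $P_{l_i,l_i+u}(\Id-\Pi_{i-1})v_{l_i}$, when this vector is defined and nonzero. We have shown that on $\mathcal E$, outside a negligible event,
\begin{equation}\label{eq:large}
\max_{u\le m}|\langle g_i,w_{i,u}\rangle|\ge(1-\eta)\tau
\end{equation}
for all but $\delta\eta s/5+o(n)\le\eta h/4$ of the indices $i\le h$.

\medskip\noindent\emph{Step 5: there are too few rows for \eqref{eq:large}.} This time we fix only the steps $l_1,\dots,l_h$ and the labels of $g_1,\dots,g_h$. At each remaining step, take the best unused row outside $H\cup T$. If the fixed data are those of the actual run, this reproduces that run. For any fixed data, the vectors $w_{i,u}$ are functions of $g_1,\dots,g_{i-1}$. By \eqref{eq:condlaw} and the Gaussian tail of a spherical cap, \eqref{eq:large} has conditional probability at most
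\[
C(m+1)\exp\Big(-\frac\beta2(1-\eta)^3\tau^2\Big)=C(m+1)\,n^{-(1-\eta)^3\lambda}\le n^{-1-\eta}.
\]
There are at most $2^s$ choices of steps, $n^h$ choices of labels, and $2^s$ choices for the set of indices that satisfy \eqref{eq:large}. The remaining part of $\mathcal E$ therefore has probability at most
\[
4^s\max_{h\ge\delta s}n^{h-(1+\eta)(1-\eta/4)h}\le4^sn^{-\eta\delta s/2},
\]
which is negligible.\qed

\section{The variance of a lagging row}\label{sec:gap}

We now verify \eqref{eq:gap} in Models I and II. Fix $\delta\in(0,1/10)$. In Model I define, for $\omega>0$ and $0<x<1$,
\[
h(\omega)=\lim_{n\to\infty}\frac1n\tr M_n(\omega^2+M_n^*M_n)^{-1},\qquad\int\frac{\omega_x^2}{\omega_x^2+\sigma^2}\,d\nu(\sigma)=1-x.
\]
The limit exists by (A3) and polynomial approximation. As a function of $\omega^2$ it extends analytically to $\mathbb C\setminus(-\infty,0]$, with expansion $\sum_p(-1)^pm_p\omega^{-2p-2}$ at infinity. By (A3), its zeros in $(0,\infty)$ are isolated. By (A2), the second equation defines a continuous, strictly decreasing function $x\mapsto\omega_x>0$. So only finitely many $x\in[\delta,1-5\delta]$ have $h(\omega_x)=0$. Remove an open interval around each of them, with total length at most $\delta/4$, and call the remaining compact set $\mathcal X$. In Model II put $\mathcal X=[\delta,1-5\delta]$.

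A \emph{state} is a partition $[n]=J_0\sqcup L\sqcup F$ such that
\[
J:=J_0\cup L=[xn]\text{ for some }x\in\mathcal X,\qquad\delta n\le|L|\le3\delta n.
\]
In the application, $J_0$ is the part of $J$ already used as pivots. Put
\[
\alpha_0=\frac{|L|}{|F|-|L|}\in[\delta,3/2].
\]
We single out a set $L^*\subset L$ on which $d_j$ is constant. In Model I, $L^*=L$. In Model II, $L^*=\{j\in L:d_j=1\}$ if this set has at least $\varrho\delta n/2$ elements; otherwise $L^*$ is a largest subset of $L$ on which $d_j$ is constant. In both models $|L^*|\ge c_0n$ for a constant $c_0>0$.

\subsection{Leverage scores}

Let $B=A_{[n],J}$, with rows $B_j$. For $\theta\in(0,1)$, give row $j$ the weight $w_j=\theta^{-3}$, $\theta$ or $1$ according as $j\in J_0$, $L$ or $F$. Define the regularized leverage scores
\[
\ell_j=w_jB_jRB_j^*\in[0,1],\qquad R=\Big(\theta^2\Id+\sum_jw_jB_j^*B_j\Big)^{-1}.
\]
They satisfy
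\begin{equation}\label{eq:count}
\sum_{j=1}^n\ell_j+\theta^2\tr R=|J|.
\end{equation}

\begin{lemma}\label{l:leverage}
There is $\lambda>1$ such that for every sufficiently small $\theta$, all $n\ge n(\theta)$, and every state,
\[
\E\ell_j\ge\lambda^3\theta\alpha_0\quad(j\in L^*),\qquad\E\sum_{j\in J_0}(1-\ell_j)\le\theta^2n.
\]
\end{lemma}

\begin{proof}
We first fix $\theta$ and derive limiting equations. We use the Haar invariance method of Pastur and Vasilchuk \cite{PV00}; see also \cite{K15}.

View an operator $Y$ on $\F^n\oplus\F^n$ as an $n\times n$ array of $2\times2$ blocks $Y_{ij}$, and put $\langle Y\rangle=n^{-1}\sum_jY_{jj}$. A $2\times2$ matrix acts on each block. Let $\mathcal D$ be block diagonal, and set
\[
\mathcal D_{jj}=\begin{bmatrix}1/w_j&d_j\\-d_j&\theta^2\end{bmatrix},\qquad\mathcal A=\begin{bmatrix}0&A\\-A^*&0\end{bmatrix},
\]
with $W$ in place of $A$ in Model II. Let $G$ be the inverse of the compression of $\mathcal D+\mathcal A$ to $\F^n\oplus\F^J$, extended by zero. This compression has Hermitian part at least $\theta^3\Id$, so $\|G\|\le\theta^{-3}$. By the Schur complement formula, the $\F^J$ corner of $G$ is $R$, and $\ell_j=1-(G_{jj})_{11}/w_j$.

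Take any sequence of states with $n\to\infty$. Pass to a subsequence along which the proportions of indices of each type converge, as do the expectations below. We call the result a \emph{limit point}, use the same symbols for the limiting quantities, and write $g=\lim\E\langle G\rangle$.

\medskip\noindent\emph{The equations in Model I.} Let $X=e_ie_k^\top-e_ke_i^\top$ act on both copies of $\F^n$. For any $Y,Y'$,
\begin{equation}\label{eq:contract}
\frac1n\sum_i(YXY')_{ij}=\langle Y\rangle Y'_{kj}-\frac1n\sum_iY_{ik}Y'_{ij}.
\end{equation}
As an array indexed by $(k,j)$, the last term has norm at most $2\|Y\|\|Y'\|/n$.

Invariance under $U\mapsto e^{tX}U$ gives $\E\,G(X\mathcal A-\mathcal AX)G=0$. By \eqref{eq:contract},
\[
\E\langle G\rangle\mathcal AG=\E\langle G\mathcal A\rangle G+O(1/n).
\]
The averages $\langle G\rangle$ and $\langle G\mathcal A\rangle$ are $O(n^{-1/2})$-Lipschitz in $U$, so they concentrate by \eqref{eq:conc}. In the real case, the two components of $\U(n)$ give the same limit because a reflection moves $U$ by only $2$ in Frobenius norm. The matrix $g$ is invertible, since the Hermitian part of $G$ is bounded below on $\F^n\oplus\F^J$ and $|J|\ge\delta n$. Thus, in operator norm,
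\begin{equation}\label{eq:ward1}
\E\mathcal AG=\Sigma\,\E G+o(1),\qquad\Sigma=g^{-1}\lim\E\langle G\mathcal A\rangle.
\end{equation}
Next put $\tilde G=U^*GU$ and $\mathcal M=U^*\mathcal AU$. The matrix $\mathcal M$ is deterministic and skew-Hermitian. Invariance under $U\mapsto Ue^{tX}$ gives
\[
\E\big[\tilde GX-X\tilde G-\tilde G(X\mathcal M-\mathcal MX)\tilde G\big]=0.
\]
Applying \eqref{eq:contract} and concentration as before, we obtain
\begin{equation}\label{eq:ward2}
(g^{-1}-\Sigma+\mathcal M)\,\E\tilde G=\Id+o(1).
\end{equation}

\medskip\noindent\emph{The equations in Model II.} Gaussian integration by parts and Gaussian concentration give $\E\mathcal AG=\Sigma\,\E G+o(1)$, with
\begin{equation}\label{eq:goe}
\Sigma=-\mathsf Jg\mathsf J,\qquad\mathsf J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\end{equation}

\medskip\noindent\emph{Consequences in both models.} Take the diagonal blocks of the equation that defines $G$. At a limit point, $\E G_{jj}=(\mathcal D_{jj}+\Sigma)^{-1}$ for $j\in J$, and $\E G_{jj}=\diag((1+\Sigma_{11})^{-1},0)$ for $j\in F$. Each block $G_{jj}$ has nonnegative diagonal entries, and its off-diagonal entries are negative conjugates of each other. Inversion preserves this form. Using also $\ell_j\ge0$ on $F$, we can write
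\[
\Sigma=\begin{bmatrix}\alpha&a\\-\bar a&\alpha'-\theta^2\end{bmatrix},\qquad\alpha\ge0,\quad\alpha'>0.
\]
Here $\alpha'>0$ because $(G_{jj})_{11}\ge(1/w_j+\|A\|^2/\theta^2)^{-1}$. It follows that
\begin{equation}\label{eq:kappa}
\E\ell_j=\frac{\alpha}{1+\alpha}\quad(j\in F),\qquad\E\ell_j=\frac{w_j\kappa_j}{1+w_j\kappa_j}\quad(j\in J),\qquad\kappa_j=\alpha+\frac{|a+d_j|^2}{\alpha'}.
\end{equation}
The term $|a+d_j|^2/\alpha'$ is the excess variance of a lagging row.

Let $\kappa^*$ be the value of $\kappa_j$ on $L^*$. By \eqref{eq:kappa}, the lemma follows once we show that along every sequence of limit points with $\theta\to0$,
\begin{equation}\label{eq:goal}
\liminf\kappa^*/\alpha_0>1\qquad\text{and}\qquad\liminf\min_{j\in J_0}\kappa_j>0.
\end{equation}
From now on, limits refer to such a sequence, and we pass to subsequences freely. Bounding $\ell_j$ by $1$ on $J_0$ in \eqref{eq:count} shows the following:
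\begin{equation}\label{eq:alpha}
\text{if the $\kappa_j$ stay bounded and $\theta^2g_{22}\to0$, then }\alpha\ge\alpha_0-o(1).
\end{equation}
Indeed, the scores on $L$ then tend to zero, so $\alpha/(1+\alpha)\ge|L|/|F|-o(1)$.

\medskip\noindent\emph{Proof of \eqref{eq:goal} in Model I.} All $\kappa_j$ equal $\kappa^*$, so it suffices to rule out $\kappa^*\le\alpha_0+o(1)$. Suppose this holds, and let $x\to x_*\in\mathcal X$. Since $w_j\ge\theta$, eigenvalue interlacing gives
\[
\theta^2g_{22}\le\int\frac{\theta}{\theta+\sigma^2}\,d\nu(\sigma)\to0.
\]
By \eqref{eq:alpha} and $\alpha\le\kappa^*$, we get $\alpha=\alpha_0+o(1)$ and $|a|^2/(\alpha\alpha')\to0$. Also $g_{22}\ge x/(\alpha'+|a|^2/\alpha)$, so $\theta^2/\alpha'\to0$.

Rescale by $\Delta=\diag(\sqrt\alpha,\sqrt{\alpha'})$. Then $\Delta^{-1}\Sigma\Delta^{-1}\to\Id$. Up to $o(1)$, the block $\Delta(\E G_{jj})\Delta$ equals $\Id$ on $J_0$, $\diag(0,1)$ on $L$, and $\diag(|L|/|F|,0)$ on $F$. Averaging over $j$ gives
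\[
\Delta g\Delta\to x_*\Id,\qquad\Delta^{-1}(g^{-1}-\Sigma)\Delta^{-1}\to(1/x_*-1)\Id.
\]
The matrix $\Delta^{-1}\mathcal M\Delta^{-1}=\mathcal M/\sqrt{\alpha\alpha'}$ is skew-Hermitian. So the rescaled operator in \eqref{eq:ward2} has a uniformly bounded inverse, whatever the size of $\alpha\alpha'$. Solve \eqref{eq:ward2} for $\E\tilde G$ and use $\langle\tilde G\rangle=\langle G\rangle$. With $\omega=(1/x_*-1)\sqrt{\alpha\alpha'}$, this gives
\[
\lim_{n\to\infty}\big\langle\omega(\omega+\mathcal M)^{-1}\big\rangle=(1-x_*)\Id+o(1).
\]
The diagonal entries on the left equal $\int\omega^2/(\omega^2+\sigma^2)\,d\nu$, so $\omega\to\omega_{x_*}$. The upper right entry is $-\omega h(\omega)$, so $h(\omega_{x_*})=0$. This contradicts $x_*\in\mathcal X$.

\medskip\noindent\emph{Proof of \eqref{eq:goal} in Model II.} At a limit point, $d_j\in\{0,1\}$. Since $\kappa_j\ge\alpha$, we may assume that $\alpha$ stays bounded. Put
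\[
e_j=(1/w_j+\alpha)\alpha'+(a+d_j)^2,\qquad s_d=\lim_{n\to\infty}\frac1n\sum_{j\in J,\ d_j=d}\frac1{e_j}\quad(d=0,1).
\]
Equation \eqref{eq:goe} says that $\alpha=g_{22}$, $\alpha'=\theta^2+g_{11}$ and $a=g_{12}$. These give, respectively,
\begin{equation}\label{eq:goe2}
\alpha\alpha'\le1,\qquad\alpha'\ge\frac{5\delta}{1+\alpha},\qquad-a(1+s_0)=(1+a)s_1.
\end{equation}
Thus $-1\le a\le0$, the $\kappa_j$ are bounded, and \eqref{eq:alpha} applies. So $\alpha\ge\alpha_0-o(1)$ and $\alpha\alpha'\ge c$, which makes $s_0$ and $s_1$ bounded. Moreover,
\[
\kappa_j\ge\alpha\big(1+(a+d_j)^2\big).
\]
The last equation of \eqref{eq:goe2} keeps $1+a$ away from zero. This proves \eqref{eq:goal} when $d_j=1$ on $L^*$. Otherwise, by the choice of $L^*$, at least $\varrho\delta n/2-o(n)$ indices of $J_0$ have $d_j=1$. For these $e_j\le3$, so $s_1\ge\varrho\delta/6$. The same equation then keeps $a$ away from zero, and \eqref{eq:goal} follows.
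\end{proof}

\subsection{From leverage scores to the Schur complement}

\begin{proposition}\label{p:gap}
Let $\lambda$ be as in Lemma~\ref{l:leverage}. Fix a sufficiently small $\varepsilon>0$ and put $s=\lfloor\varepsilon n\rfloor$. Let $I\subset[n]$ have size $k$, and suppose that $J=[k+s]$ and $J_0=I\cap J$ define a state. Let $H=F\setminus I$, and let $T\subset L^*\cap[k]$ satisfy $|T|\ge c_0n/2$. Let $S$ consist of the first $s$ columns of the Schur complement of $A_{I,[k]}$ in $A$. Then the law of $S$ is invariant under left multiplication by $\U(H)\times\U(T)$, and \eqref{eq:gap} holds outside a negligible event, uniformly in $k,I,T$.
\end{proposition}

\begin{proof}
The law of $B$ is invariant under left multiplication by $\U(F)$, which contains $\U(H)$. The law of $A$ is invariant under conjugation by $\U(T)$, because $d_j$ is constant on $T$. This conjugation rotates the rows in $T$ and mixes columns within $[k]$. The latter has no effect on the Schur complement. This proves the invariance.

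Let $\mathcal N=\{v\in\F^J:B_{J_0}v=0\}$. Since no minor vanishes and $|F|\ge|L|$, this space has dimension $|L|$ and $v\mapsto|B_Fv|$ is a Euclidean norm on it. With respect to this norm, let $\Theta$ be the operator on $\mathcal N$ with quadratic form $|B_Tv|^2$. Put $\Theta'=\theta\Theta(\Id+\theta\Theta)^{-1}$.

Let the weight on $J_0$ increase from $\theta^{-3}$ to infinity. Then $R$ decreases to the inverse of the form $\theta^2|v|^2+\theta|B_Lv|^2+|B_Fv|^2$ on $\mathcal N$, extended by zero. The quantities $\theta^2\tr R$ and $\ell_j$, $j\notin J_0$, all decrease, and their sum tends to $|L|$. By \eqref{eq:count}, their total decrease is $\sum_{j\in J_0}(1-\ell_j)$. The limit of $\sum_{j\in T}\ell_j$ is at most $\tr\Theta'$. So, with the original weights,
\[
\tr\Theta'\ge\sum_{j\in T}\ell_j-\sum_{j\in J_0}(1-\ell_j).
\]
Written in terms of $G$, the right side is $O(\sqrt n)$-Lipschitz in $A$. By \eqref{eq:conc}, or by Gaussian concentration in Model II, it is within $\theta^2n$ of its mean with probability at least $1-e^{-cn^2}$. Since $|H|=|F|-|L|+s$, Lemma~\ref{l:leverage} then gives
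\[
\frac{\tr\Theta'}{|L|}\ge\theta\lambda^3\frac{|T|}{|H|}-\frac{2\theta^2}{\delta}\ge\theta\lambda^2\frac{|T|}{|H|}+t.
\]
Here $\theta$ is fixed small enough for the second inequality to hold with a constant $t>0$. Neither $\theta$ nor $t$ depends on $\varepsilon$.

Multiplying $B_F$ by an independent Haar element of $\U(F)$ changes neither $\mathcal N$, its norm, nor $\Theta$. It makes
\[
V=\{v\in\mathcal N:B_{I\cap F}v=0\}
\]
a uniformly random $s$-dimensional subspace of $\mathcal N$. If $\varepsilon\le c(t)\delta$, we can apply Lemma~\ref{l:compress} to $\Theta'$. Since $\Theta'\preceq\theta\Theta$, outside a negligible event we have
\[
|B_Tv|^2\ge\lambda^2\frac{|T|}{|H|}|B_Fv|^2
\]
on a subspace of $V$ of codimension at most $q$. Finally, $|B_Fv|=|B_Hv|$ on $V$. The map that sends $v$ to its last $s$ coordinates $v'$ is an isomorphism from $V$ to $\F^s$, and $Bv=Sv'$ on the rows outside $I$. This gives \eqref{eq:gap}.
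\end{proof}

\section{Proofs of the main theorems}\label{sec:proofs}

We first note that ties play no role. Let $|I|=k$, and suppose that at least three indices outside $I$ lie on each side of $k+1$. Let $z_j$, $j\notin I$, be the entries in the first column of the Schur complement of $A_{I,[k]}$. They are almost surely nonzero. Given distinct $j,j'$ with $j\neq k+1$, choose a third index $j''\notin I$ on the same side of $k+1$ as $j$. In Model I, conjugation by $\U(\{j,j''\})$ rotates $(z_j,z_{j''})$ and fixes $z_{j'}$. So a tie between $j$ and $j'$ has probability zero. The law of Model II has the same null sets as the GOE, so it too has no such ties and no vanishing minors.

\begin{proof}[Proof of Theorem~\ref{t:lag}]
Fix $\delta$ as in Section~\ref{sec:gap}, then a small $\varepsilon>0$, and put $s=\lfloor\varepsilon n\rfloor$. Divide the elimination into blocks of $s$ steps. Consider a block that starts after step $k$, where
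\begin{equation}\label{eq:block}
(k+s)/n\in\mathcal X,\qquad\delta n\le\lag_k\le2\delta n.
\end{equation}
Then $J=[k+s]$ and $J_0=I_k\cap J$ define a state. Let $T$ consist of the rows of $L^*\cap[k]$ that are not used during the block, so that $|T|\ge c_0n-2s\ge c_0n/2$. The set $H=F\setminus I_k$ has at least $2\delta n$ elements.

There are at most $n4^n$ possible triples $(k,I_k,T)$. For each fixed triple apply Proposition~\ref{p:gap}, and then Proposition~\ref{p:window} with $\delta/4$ in place of $\delta$. The minors of $S$ are ratios of minors of $A$, so they do not vanish. By a union bound, with probability tending to one, every block satisfying \eqref{eq:block} takes fewer than $\delta s/4$ pivots from $H$. Every element of $I_{k+s}\setminus[k+s]$ is such a pivot or belongs to $I_k\setminus[k]$. So in these blocks
\[
\lag_{k+s}\le\lag_k+\delta s/4.
\]
In any block, the lag grows by at most $s$.

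Suppose the lag exceeds $2\delta n$ at some block endpoint $k_1\le(1-5\delta)n$, and take the first such endpoint. Let $k_0$ be the last earlier endpoint with lag below $\delta n$. Each block between $k_0+s$ and $k_1$ starts with lag in $[\delta n,2\delta n]$, and in particular starts at some $k\ge\delta n$. It therefore satisfies \eqref{eq:block}, unless $(k+s)/n$ lies in one of the finitely many removed intervals. Hence
\[
\lag_{k_1}\le\delta n+\delta n/4+\delta n/4+O(\varepsilon n),
\]
a contradiction for small $\varepsilon$. Thus $\lag_k\le2\delta n+s$ for $k\le(1-5\delta)n$. For larger $k$ we have $\lag_k\le n-k\le5\delta n$. Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We have $A_n\sim UM_nU^*$, where $M_n\sim A_n$ and $U$ is an independent Haar matrix. Every subsequence has a further subsequence along which, almost surely, $\|M_n\|\le K_0$ eventually and the limits in (A2) and (A3) hold. Given such a sequence $M_n$, we are almost surely in Model I. Theorem~\ref{t:lag}, \eqref{eq:footrule} and bounded convergence finish the proof.
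\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:wigner}]
Let $\chi$ be the law of $N(0,2)+\xi$, with independent summands. Here $\xi=\sqrt{n_r}$ with probability $\varrho_r$ for each $r\ge1$, and $\xi=0$ otherwise. We choose the parameters recursively, starting from $\varrho_1=1/4$ and $n_0=1$.

Suppose that $\varrho_1,\dots,\varrho_r$ and $n_1,\dots,n_{r-1}$ have been chosen. Let $A^{(r)}_n$ be a $\GOE(n)$ matrix plus an independent diagonal matrix with iid entries. These entries take the values $\sqrt{n_1},\dots,\sqrt{n_{r-1}},\sqrt n$ with probabilities $\varrho_1,\dots,\varrho_r$, and are $0$ otherwise. Condition on the added diagonal. By the law of large numbers, $A_n^{(r)}/\sqrt n$ is then an instance of Model II with $\varrho=\varrho_r$. By Theorem~\ref{t:lag} and \eqref{eq:footrule}, we can choose $n_r>\max(n_{r-1},e^{1/\varrho_r})$ such that
\[
\P\big(D(\pi(A^{(r)}_{n_r}))>n_r^2/r\big)<1/r.
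\]
Set $\varrho_{r+1}=\varrho_r/(2n_r)$.

Then $\sum_r\varrho_r\le1/2$, so $\chi$ is well defined. The bound $n_r>e^{1/\varrho_r}$ shows that it has no finite absolute moment of positive order. Also $\sum_{i>r}\varrho_i\le\varrho_r/n_r$. So $A_{n_r}$ and $A^{(r)}_{n_r}$ can be coupled to agree with probability at least $1-\varrho_r$. Hence $D(\pi(A_{n_r}))/n_r^2\to0$ in probability.
\end{proof}

\section{Discussion and future directions}\label{sec:discussion}

Theorem~\ref{t:main} says nothing about ensembles with $m_p=0$ for all $p$, such as the unshifted GOE and GUE. It is natural to ask whether a fixed even potential gives the Lebesgue limit for the corresponding Hermitian ensemble. Symmetry of the limiting spectrum alone is not enough. By Corollary~\ref{c:examples} and a diagonal argument, $\GOE(n)/\sqrt n+z_n\Id$ has the diagonal limit for some sequence $z_n\to0$.

Our proof gives no rate for such shifts. Equation \eqref{eq:kappa} suggests that a small shift $z$ raises the variance of a lagging row by a relative amount of order $z^2$. The maximum of $n$ Gaussian variables responds to relative changes of order $1/\log n$ in their variance. Heuristically, then, the transition should occur at $|z|\asymp(\log n)^{-1/2}$, with a family of permutons joining the two limits. The size of a typical displacement $|\pi(j)-j|$ at fixed $z$, and the number of row swaps, also remain to be determined.

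Finally, we used rotation invariance both to compute the variance gap and to exploit it. We expect the diagonal limit to hold for fixed nonzero shifts of normalized non-Gaussian Wigner and iid matrices as well. A proof would need, in particular, a replacement for Lemma~\ref{l:cube}, since the lagging rows can no longer be rotated while the rest of the Schur complement stays fixed.

\end{document}
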